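# A SHORT PROOF OF THE ALTMAN–SHWARTZ THEOREM ON ADAPTIVE CONTROL OF FINITE CONSTRAINED MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a controlled Markov chain with finitely many states and actions and unknown transition probabilities. One long-run average cost is to be minimized while several others stay below given levels.

Altman and Shwartz proposed two probing algorithms for this problem. They showed that each is optimal if every stationary deterministic policy makes the chain irreducible, the constraints can be met strictly, and the associated Linear Program has a unique solution.

We give a short, self-contained proof for both algorithms under the same three assumptions. It rests on a positivity property of the balance equations, one martingale, and a one-sided counting inequality.

Keywords: Constrained Markov decision processes, adaptive control, time sharing, certainty equivalence.

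## INTRODUCTION

An adaptive controller must estimate the dynamics of a Markov chain while running it; the classical theory is surveyed by Kumar [15]. Under average-cost constraints, the optimal control for known dynamics comes from a Linear Program (Derman [11], Hordijk and Kallenberg [14]). Altman and Shwartz [2] turned this into two adaptive algorithms, based on Policy Time Sharing (PTS) and Action Time Sharing (ATS). Both work in rounds: they probe every option, solve the estimated program, and steer the observed frequencies toward its solution.

We reprove their main result [2, Theorem 5.1]: in the finite model, each algorithm is optimal under irreducibility, strict feasibility, and uniqueness of the solution of its program. Their separate application to queues with a countable state space is not treated here.

The proof in [2] imports the theory of [11,14] and earlier theorems on the costs of time sharing policies. It then uses renewal arguments for the estimators, a recursion for the distance between the frequencies and their target, and the sensitivity theory of Dantzig, Folkman and Shapiro [10]. The last of these requires a rank computation and an auxiliary program. General results on individual steps are available: see [4,8] for time sharing, [1,5] for sensitivity, and [3] for further adaptive criteria. Recent work on regret, such as [9,16,17], gives rates for different algorithms. None of these results is used below.

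The model is given in Section 1. In Section 2 we observe that a nonzero, nonnegative solution of the balance equations charges every state. This one fact links the two programs, and later supplies recurrence and identifies the limits of the state-action frequencies. In Section 3 a single martingale handles all the estimators. The counting inequality (3.3) then shows, for both algorithms at once, that rounds end and that frequencies follow convergent targets. In Section 4 we move a point of the true program into the estimated one by holding its *policy* fixed, so that no rank condition or auxiliary program arises. Section 5 proves the theorem. Apart from compactness, we use only the existence of an invariant distribution for a finite chain, convergence of $L^2$-bounded martingales, Kronecker's lemma and bounded convergence.

Several ideas are borrowed. The statements of Section 2 are classical [11,14], and their proofs use the familiar subtraction arguments of Perron–Frobenius theory and flow decomposition. Obtaining the balance equations from a martingale is standard [4,7], as is the use of strictly feasible points in perturbation arguments [1,13]. Bounding counts from above only is the device behind the tracking lemma of Garivier and Kaufmann [12, Lemma 8]; see also [6]. Their forced exploration has density zero, whereas probing here can take a positive fraction of the time. We deal with this by restarting the bound in every round. Our contribution is this step and the reduction of the whole theorem to these few arguments.

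## 1. MODEL AND ASSUMPTIONS

At time $t=1,2,\dots$ the state is $X_t\in\mathbf X=\{0,\dots,N\}$ and the action is $A_t\in\mathbf A=\{a_1,\dots,a_{|\mathbf A|}\}$. The initial state is arbitrary and fixed. A *policy* $u$ chooses $A_t$, possibly at random, from the observations so far. Let $\mathcal H_t$ be the $\sigma$-field of everything known once $A_t$ is chosen. The dynamics are

$$P^u(X_{t+1}=y\mid\mathcal H_t)=P_{X_tA_ty}.\tag{1.1}$$

For vectors indexed by $\mathbf X\times\mathbf A$, write $z(y):=\sum_a z(y,a)$ and $c\cdot z:=\sum_{y,a}c(y,a)z(y,a)$. Let $F_t(y,a)$ be the fraction of times $s\le t$ at which $(X_s,A_s)=(y,a)$. Real cost functions $c,d^1,\dots,d^K$ define the average costs

$$C(u):=\limsup_{t\to\infty}\,c\cdot E^uF_t,\qquad D^k(u):=\limsup_{t\to\infty}\,d^k\cdot E^uF_t.\tag{1.2}$$

A policy is *feasible* if $D^k(u)\le V_k$ for $1\le k\le K$. The problem **COP** is to minimize $C(u)$ over all feasible policies. The adaptive problem **ACOP** asks for an optimal policy for COP that is built from $c,d^k,V_k$ and the observations, without knowledge of $P$.

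A *stationary policy* $\gamma$ uses action $a$ in state $y$ with probability $\gamma_y^a$. The deterministic ones are the maps $\mathbf X\to\mathbf A$, listed as $g_1,\dots,g_l$. We keep the labels of [2] for the assumptions, which concern the true $P$ only.

**A1:** The chain is irreducible under each $g_i$.

**A2′:** Some policy $u$ has $D^k(u)<V_k$ for all $k$.

The uniqueness assumption A4 is stated in Section 5.

## 2. THE NON-ADAPTIVE CASE

### 2.1 Balanced vectors

Call a vector $z$ *balanced* if $z\ge0$ and

$$z(y)=\sum_{x,a}z(x,a)P_{xay}\qquad\text{for all }y.\tag{2.1}$$

The balanced probability vectors form a compact convex set $Q=Q(P)$. Say that $z$ *follows* a stationary policy $\gamma$ if $z(y,a)=z(y)\gamma_y^a$ for all $y,a$. For any transition law $P'$ and any $\gamma$, some vector in $Q(P')$ follows $\gamma$: take for $z(\cdot)$ an invariant distribution of the resulting chain.

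**Lemma 2.1:** *Assume A1.*

*(i) A balanced vector $z\ne0$ has $z(y)>0$ for every $y$.*

*(ii) Exactly one vector $z^\gamma\in Q$ follows a given $\gamma$. Moreover, if probability vectors $z_n$ follow policies $\gamma_n\to\gamma$ and have all their limit points in $Q$, then $z_n\to z^\gamma$.*

*(iii) $Q$ is the convex hull of the vectors $z^i:=z^{g_i}$, $1\le i\le l$.*

**Proof:** (i) Choose a deterministic $g$ with $z(x,g(x))>0$ whenever $z(x)>0$. Since $z(y)\ge z(x,g(x))P_{xg(x)y}$, the nonempty set $\{x:z(x)>0\}$ is closed for the chain under $g$. By A1 it is all of $\mathbf X$.

(ii) Let $z,z'\in Q$ follow $\gamma$, and put $\theta=\min_y z(y)/z'(y)$. Then $z-\theta z'$ is balanced and gives no mass to some state, so it is zero by (i). Comparing total masses gives $\theta=1$. For the second claim, every limit point of $z_n$ lies in $Q$ and follows $\gamma$.

(iii) Given a balanced $z\ne0$, take $g$ as in (i) and subtract the largest multiple of $z^g$ that leaves $z$ nonnegative. The remainder is balanced and has smaller support. Repeating this writes $z$ as a nonnegative combination of the $z^i$. If $z\in Q$, the coefficients sum to one. $\square$

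### 2.2 The two Linear Programs

Both programs of [2] have the form

$$\textbf{LP:}\qquad\text{minimize }\ \bar c\cdot z\ \text{ over }z\in Z,\quad\text{subject to }\ \bar d^k\cdot z\le V_k,\quad 1\le k\le K.\tag{2.2}$$

In $LP_s$, we have $Z=Q$, $\bar c=c$ and $\bar d^k=d^k$. In $LP_{pts}$, $Z$ is the set of probability vectors on $\{1,\dots,l\}$, with $\bar c_i=C(g_i)$ and $\bar d^k_i=D^k(g_i)$. A point of $Z$ is *strictly feasible* if it makes all $K$ inequalities strict.

**Lemma 2.2:** *Assume A1.*

*(i) $C(g_i)=c\cdot z^i$ and $D^k(g_i)=d^k\cdot z^i$.*

*(ii) For either program and any policy $u$, some $z\in Z$ has $\bar c\cdot z\le C(u)$ and $\bar d^k\cdot z\le D^k(u)$ for all $k$. Hence no feasible policy costs less than the value of LP, and under A2′ there is a strictly feasible point.*

**Proof:** By (1.1), for $z=E^uF_t$ the two sides of (2.1) differ by $[P^u(X_1=y)-P^u(X_{t+1}=y)]/t$. So the limit points of $E^uF_t$ lie in $Q$. For $u=g_i$ these vectors follow $g_i$, and Lemma 2.1(ii) gives (i).

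For general $u$, any limit point $z$ satisfies (ii) for $LP_s$, by (1.2). Write $z=\sum_iw_iz^i$ using Lemma 2.1(iii). Then $w$ satisfies (ii) for $LP_{pts}$. $\square$

### 2.3 Time sharing

A *cycle* runs from a visit to state $0$ up to, but not including, the next visit. A *cyclic* policy picks some $g_i$ at the start of each cycle and uses it throughout that cycle. Before the first cycle it uses any fixed $g_i$. Let $m_i(n)$ count the uses of $g_i$ in the first $n$ cycles.

A cyclic policy is *PTS with parameter* $\gamma=(\gamma_i)$ if $m_i(n)/n\to\gamma_i$ a.s. for all $i$. A policy is *ATS with parameter* $\gamma=(\gamma_y^a)$ if $f^t(a|y):=F_t(y,a)/F_t(y)\to\gamma_y^a$ a.s. for all $y,a$.

To a point $z\in Z$ we attach the parameter $\gamma(z)$ given by

$$\gamma_i(z):=\frac{z_i/\tau_i}{\sum_jz_j/\tau_j}\quad(LP_{pts}),\qquad\qquad\gamma_y^a(z):=\frac{z(y,a)}{z(y)}\quad(LP_s).\tag{2.3}$$

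Here $\tau_i:=1/z^i(0)$. By the mean return time formula this is the mean cycle length under $g_i$, as in [2]. Under A1, all denominators are positive by Lemma 2.1(i).

## 3. THE ADAPTIVE CASE: PROBING AND TRACKING

### 3.1 Estimation

Let $\hat P^t_{xay}$ be the fraction of the times $s<t$ with $(X_s,A_s)=(x,a)$ for which $X_{s+1}=y$. If there are no such times, $\hat P^t_{xa\cdot}$ is any probability vector.

Under a cyclic policy, let $b_i(t)$ be the number of times $s\le t$ that lie in cycles using $g_i$. Let $F^i_t$ be the empirical distribution of $(X_s,A_s)$ over these times. The estimates of the costs and mean cycle length of $g_i$ are

$$\hat C(g_i):=c\cdot F^i_t,\qquad\hat D^k(g_i):=d^k\cdot F^i_t,\qquad\hat\tau_i:=1/F^i_t(0).\tag{3.1}$$

**Lemma 3.1:** *Assume A1. Under any policy the following hold almost surely.*

*(i) All limit points of $F_t$ lie in $Q$, and every state is visited infinitely often.*

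*(ii) $\hat P^t_{xa\cdot}\to P_{xa\cdot}$ for every pair $(x,a)$ that occurs infinitely often.*

*(iii) If the policy is cyclic, then $F^i_t\to z^i$ for every $g_i$ that is picked infinitely often.*

**Proof:** Fix $y$ and put $\xi_s:=1\{X_{s+1}=y\}-P_{X_sA_sy}$. Let $I$ be a random set of times with $\{s\in I\}\in\mathcal H_s$, and let $I_t:=I\cap[1,t]$. By (1.1), $\sum_{s\in I_t}\xi_s/|I_s|$ is a martingale with second moment at most $\sum_jj^{-2}$. It therefore converges a.s., and Kronecker's lemma gives

$$\frac1{|I_t|}\sum_{s\in I_t}\xi_s\to0\qquad\text{a.s. on the event that $I$ is infinite.}\tag{3.2}$$

Taking $I=\{s:(X_s,A_s)=(x,a)\}$ proves (ii).

Next let $I$ consist of all times, or of the times in cycles using $g_i$. Then

$$\Big|\sum_{s\in I_t}\big(1\{X_{s+1}=y\}-1\{X_s=y\}\big)\Big|\le1,$$

because the sum telescopes and a completed cycle contributes zero. So (3.2) says that the difference between the two sides of (2.1) tends to zero for $z=F_t$, respectively $z=F^i_t$. Their limit points thus lie in $Q$. Lemma 2.1(i) now gives (i). Since $F^i_t$ follows $g_i$, Lemma 2.1(ii) gives (iii). $\square$

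### 3.2 The two algorithms

Both algorithms choose among *options* at *decision points*. For PTS there is one decision point, the start of a cycle, and the options are $g_1,\dots,g_l$. For ATS each state is a decision point, and the options are the actions.

At a given decision point, let $m_i(n)$ count the choices of option $i$ in the first $n$ decisions made there. For ATS, $f^t(a_i|y)=m_i(n)/n$, where $n$ is the number of visits to $y$ by time $t$. To *track* a probability vector $p$, called the target, is to choose at decision $n+1$ an option that minimizes $m_i(n)/n-p_i$. Ties are broken in any way.

Fix positive numbers $\epsilon_r\downarrow0$. The following are Algorithms 3.1 and 3.4 of [2]. The rule for computing the targets is left open until Section 4.

**Algorithm 3.2 (PTS):** Put $N_1=0$. Round $r=1,2,\dots$ begins after cycle $N_r$.

1. Probe: use $g_i$ in cycle $N_r+i$, for $1\le i\le l$.
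2. At the end of cycle $N_r+l$, compute the estimates (3.1) and from them a target $\gamma(r)$.
3. Track $\gamma(r)$. The round ends with cycle $N_{r+1}$, the first $n>N_r+l+1$ for which $\max_i|m_i(n)/n-\gamma_i(r)|<\epsilon_r$.

**Algorithm 3.3 (ATS):** Put $T_1=0$ and take any $\gamma(0)$. Round $r=1,2,\dots$ begins after time $T_r$.

1. Probe: use $a_i$ at the $i$th visit to each state after $T_r$, for $1\le i\le|\mathbf A|$. At further visits to $y$, track $\gamma_y(r-1)$. Let $S_r$ be the time of the last probe.
2. Compute $\hat P^{S_r}$ and from it a target $\gamma(r)$.
3. In each state $y$, track $\gamma_y(r)$. The round ends at $T_{r+1}$, the first $t>S_r$ for which $\max_{y,a}|f^t(a|y)-\gamma_y^a(r)|<\epsilon_r$.

**Theorem 3.4:** *Assume A1. For either algorithm, with any rule for computing the targets, the following hold almost surely.*

*(i) Every round ends, and the estimates of step 2 converge to the true values.*

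*(ii) If $\gamma(r)\to\gamma$, then the frequencies $m_i(n)/n$, respectively $f^t(a|y)$, converge to the corresponding entries of $\gamma$.*

**Proof:** Fix a path on which the conclusions of Lemma 3.1 hold. Every decision point is then reached infinitely often. We consider one at a time, and write $\gamma_i(r)$ for the target of option $i$ there. Upper bounds will suffice: if $p(n)$ and $p$ are probability vectors and $\limsup_np_i(n)\le p_i$ for every $i$, then $p(n)\to p$.

Suppose that during decisions $n_0+1,\dots,n$, option $i$ is probed at most once and its target never exceeds $q$. We claim that

$$m_i(n)\le\max\{m_i(n_0),\,nq\}+2.\tag{3.3}$$

The numbers compared by the tracking rule sum to zero, so the smallest is nonpositive. Tracking therefore picks $i$ at a decision $j+1$ of this stretch only if $m_i(j)\le jq$. Just after the last such decision the count is at most $nq+1$; if there is none, we start from $m_i(n_0)$. At most one probe is added afterwards. This proves (3.3).

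(i) Step 1 always ends, since every state recurs. Suppose that step 3 of round $r$ goes on forever. At every decision point, (3.3) then holds with $q=\gamma_i(r)$, a fixed $n_0$, and all $n>n_0$. So the frequencies converge to $\gamma(r)$ and the stopping test is passed, a contradiction. Thus every round ends, and every option is probed infinitely often. The estimates converge by Lemmas 3.1 and 2.2(i).

(ii) Let decision $n$ fall in round $r\ge2$, and let $n_0$ be the number of decisions made at this decision point in earlier rounds. The stopping test of round $r-1$ gives $m_i(n_0)\le n_0(\gamma_i(r-1)+\epsilon_{r-1})$. Round $r$ probes $i$ once and tracks no target other than $\gamma(r-1)$ and $\gamma(r)$. So (3.3) yields

$$\frac{m_i(n)}n\le\max\{\gamma_i(r-1)+\epsilon_{r-1},\ \gamma_i(r)\}+\frac2n.$$

By (i), $r\to\infty$ as $n\to\infty$, so the right side tends to $\gamma_i$. $\square$

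**Remark:** The proof does not need probing to become rare, and in general it does not become rare. With $l=2$ and the constant target $(\frac12,\frac12)$, every round of Algorithm 3.2 has four cycles, two of them probes, whatever the $\epsilon_r$. The law of the next section produces this target for one state and two actions with $c=(0,1)$, $d^1=(1,0)$ and $V_1=\frac12$.

## 4. THE CERTAINTY EQUIVALENCE LAW

In round $r$, the law $\pi_{ce}$ substitutes the estimates of step 2 into (2.2). This gives a program $LP(r)$ with data $Z_r,\bar c_r,\bar d_r^k$. For PTS, $Z_r=Z$ and the costs come from (3.1). For ATS, $Z_r=Q(\hat P^{S_r})$ and the costs are unchanged.

The law takes any optimal solution $\beta(r)$ of $LP(r)$ and computes the target $\gamma(r)$ from it by (2.3). In the PTS case we use $\hat\tau_i$ for the unknown $\tau_i$. This choice is left implicit in [2], and any consistent estimate would do. If $LP(r)$ is infeasible or a denominator vanishes, the target may be chosen in any way. In particular the previous solution may be kept, as in [2].

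**Theorem 4.1:** *Assume A1 and A2′, and consider a path on which the estimates converge to the true values. Then $LP(r)$ is feasible for all large $r$, and every limit point of $\beta(r)$ is optimal for LP. If LP has a unique optimal solution $\beta$, then $\beta(r)\to\beta$ and $\gamma(r)\to\gamma(\beta)$.*

**Proof:** We first check two properties.

(a) Every limit point of a sequence $z_r\in Z_r$ lies in $Z$.

(b) Every $z\in Z$ is the limit of such a sequence.

For PTS there is nothing to prove. For ATS, (a) follows by passing to the limit in the balance equations. For (b), choose $z_r\in Q(\hat P^{S_r})$ following the fixed policy $\gamma(z)$. By (a) and Lemma 2.1(ii), $z_r\to z^{\gamma(z)}=z$.

Now let $z$ be any strictly feasible point of LP; there is one by Lemma 2.2. Take $z_r\to z$ as in (b). For large $r$ the point $z_r$ is feasible for $LP(r)$, so $\beta(r)$ exists by compactness, and

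$$\bar c_r\cdot\beta(r)\le\bar c_r\cdot z_r,\qquad\bar d^k_r\cdot\beta(r)\le V_k\quad(1\le k\le K).$$

Together with (a), this shows that any limit point $\beta'$ of $\beta(r)$ is feasible for LP and has $\bar c\cdot\beta'\le\bar c\cdot z$. Every feasible point is a limit of strictly feasible ones, along the segment joining it to one of them. Hence $\beta'$ is optimal.

Under uniqueness, the bounded sequence $\beta(r)$ has the single limit point $\beta$. The denominators in (2.3) are positive at the limit, so $\gamma(r)\to\gamma(\beta)$. $\square$

## 5. APPLICATION TO THE FINITE ACOP

The last assumption refers to $LP_{pts}$ for Algorithm 3.2 and to $LP_s$ for Algorithm 3.3.

**A4:** With the true transition probabilities, LP has exactly one optimal solution $\beta$.

**Theorem 5.1** (Altman and Shwartz [2])**:** *Assume A1, A2′ and A4. Let $\mu$ be the policy produced by Algorithm 3.2 (respectively 3.3) with the law $\pi_{ce}$. Then $\mu$ is a PTS (respectively ATS) policy with parameter $\gamma(\beta)$, and it is optimal for ACOP.*

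**Proof:** Almost surely the estimates converge, by Theorem 3.4(i). So the targets converge to $\gamma:=\gamma(\beta)$ by Theorem 4.1, and the frequencies converge to $\gamma$ by Theorem 3.4(ii). This is the first claim. We next find the almost sure limit $z^*$ of $F_t$.

For ATS, once all states have been visited, $F_t$ follows the stationary policy $f^t$, and $f^t\to\gamma$. Lemmas 3.1(i) and 2.1(ii) give $F_t\to z^*:=z^\gamma=\beta$.

For PTS, let $n$ be the number of cycles begun by time $t$. A cycle visits $0$ only at its start, so $m_i(n)=b_i(t)F^i_t(0)$. By Lemma 3.1(iii), $b_i(t)/n\to\gamma_i\tau_i$, and by (2.3) the vector $(\gamma_i\tau_i)$ is a positive multiple of $\beta$. Only finitely many times precede the first cycle. Hence $b_i(t)/t\to\beta_i$, and

$$F_t=\sum_i\frac{b_i(t)}t\,F^i_t+o(1)\ \longrightarrow\ z^*:=\sum_i\beta_iz^i.$$

In both cases bounded convergence gives $E^\mu F_t\to z^*$. Using Lemma 2.2(i) in the PTS case, we obtain

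$$C(\mu)=c\cdot z^*=\bar c\cdot\beta,\qquad D^k(\mu)=d^k\cdot z^*=\bar d^k\cdot\beta\le V_k.$$

So $\mu$ is feasible and its cost is the value of LP. By Lemma 2.2(ii), no feasible policy costs less. $\square$

**Remark:** Under the same assumptions, the proof shows that the sample averages $c\cdot F_t$ and $d^k\cdot F_t$ converge almost surely to $C(\mu)$ and $D^k(\mu)$. Assumption A4 is used only to make the sequence $\beta(r)$ converge.
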